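\documentclass{amsart}

\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Prob}{\operatorname{\mathsf{P}}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[Best unbiased estimators: a short proof]{A short proof of a characterization of best unbiased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite sample space, a statistic is a uniformly minimum variance unbiased estimator (UMVUE) iff the spans of the likelihood functions over its level sets form a direct sum. A short self-contained proof of this theorem of Pinelis is given. The unbiased estimators of zero are the linear relations among the likelihood functions, and a single multiplication by a shift of the UMVUE shows that a shortest relation is confined to one level set. The proof needs no reduction of the parameter space, Lagrange multipliers, eigenvectors, or interpolation polynomials.
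\end{abstract}

\maketitle

Let $X$ be a nonempty finite set of samples, and let $(\Prob_\theta)_{\theta\in\Theta}$ be probability measures defined on all subsets of $X$, with expectations $\E_\theta$. The parameter space $\Theta$ may be any nonempty set. A statistic is a function from $X$ to $\R$, and its support is the set where it is nonzero.

Write $\EE_0$ for the linear space of unbiased estimators of zero, that is, of statistics $H$ with $\E_\theta H=0$ for all $\theta$. The statistics with the same expectation function as a given statistic $T$ are those of the form $T+H$ with $H\in\EE_0$. One calls $T$ a uniformly minimum variance unbiased estimator (UMVUE) if none of them has a smaller variance than $T$ at any $\theta$. Since the means agree, this amounts to
\[
\E_\theta T^2\le\E_\theta(T+H)^2\quad\text{for all $H\in\EE_0$ and $\theta\in\Theta$.}
\]
The classical covariance criterion (see \cite{LS,Rao} or \cite[page~85]{LC}) says that
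\begin{equation}\label{eq:cov}
\text{$T$ is a UMVUE}\iff\text{$TH\in\EE_0$ for all $H\in\EE_0$.}
\end{equation}
Its two-line verification is included in the proof of Theorem~\ref{th:main} below.

The likelihood function of a sample $x$ is the vector $\ell_x\in\R^\Theta$ with coordinates $\ell_x(\theta):=\Prob_\theta(\{x\})$. Given a statistic $T$ and a value $t\in T(X)$, put
\[
V_t:=\spn\{\ell_x\colon T(x)=t\},
\]
and choose a possibly empty set $A_t\subseteq\{x\colon T(x)=t\}$ such that $B_t:=(\ell_x)_{x\in A_t}$ is a basis of $V_t$. Let $A:=\bigcup_t A_t$.

\begin{theorem}[Pinelis {\cite[Theorem~1]{Pin}}]\label{th:main}
For $T$ to be a UMVUE, it is necessary and sufficient that the union $(\ell_x)_{x\in A}$ of the bases $B_t$ be linearly independent.
\end{theorem}

The purpose of this note is the proof of Theorem~\ref{th:main} with which it closes. That proof uses only the definitions above and can be read at once.

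The condition in the theorem means that the sum $\sum_tV_t$ is direct, so it does not depend on how the bases are chosen. As in the proof in \cite{Pin}, the union is a family: a vector occurring in two of the bases counts twice. This reading is forced by the example of one toss of a fair coin, whose outcome has $B_0=B_1$ and is not a UMVUE.

The closest earlier result is that of Kagan and Konikov \cite{KK}, which predates \cite{Pin}. It describes the UMVUEs by a finest partition of $X$ (Corollary~\ref{cor:KK} below), and it is equivalent to Theorem~\ref{th:main} once that partition is known to exist. The blocks of the partition are the atoms of Bahadur's sigma-algebra \cite[Theorem~5]{Bah}. I know \cite{KK} from its abstract and from the account in \cite[Section~2.3]{KM}, and have not seen the proof given there.

The following model, taken from \cite{KM}, shows how the present argument works.

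\begin{example}
Let $X=\{1,2,3,4\}$ and $\Theta=(0,1/4)$, and let the likelihood functions be $\theta$, $\theta^2$, $\theta+\theta^2$, $1-2\theta-2\theta^2$. The relation $\ell_1+\ell_2-\ell_3=0$ says that $H:=(1,1,-1,0)$ is in $\EE_0$. If $T$ is a UMVUE, then $(T-T(3))H\in\EE_0$ by \eqref{eq:cov}, that is,
\[
\big(T(1)-T(3)\big)\ell_1+\big(T(2)-T(3)\big)\ell_2=0.
\]
This shorter relation must be trivial, and so $T(1)=T(2)=T(3)$.
\end{example}

The results of Bahadur (for finite $X$) and of Kagan and Konikov, including the existence of the finest partition, follow quickly from the theorem.

\begin{corollary}[Bahadur]\label{cor:u}
Every real-valued function $u\circ T$ of a UMVUE $T$ is again a UMVUE.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:u}]
Passing from $T$ to $u\circ T$ only groups the summands of $\sum_tV_t$, and grouping keeps a sum direct.
\end{proof}

Call a partition of $X$ direct if the spaces $\spn\{\ell_x\colon x\in C\}$, where $C$ runs over its blocks, form a direct sum.

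\begin{corollary}[Kagan and Konikov]\label{cor:KK}
Some direct partition refines all the others. The UMVUEs are exactly the statistics that are constant on each of its blocks.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:KK}]
By Theorem~\ref{th:main}, the direct partitions are the partitions into the level sets of a UMVUE. Take a UMVUE $S$ with as many values as possible. For any UMVUE $T$, the statistic $S+\varepsilon T$ is a UMVUE by \eqref{eq:cov}. For small $\varepsilon>0$ it separates any two samples separated by $S$ or by $T$. So, by the choice of $S$, the statistic $T$ is a function of $S$. Conversely, every function of $S$ is a UMVUE by Corollary~\ref{cor:u}. Thus the level sets of $S$ form the required partition.
\end{proof}

The proof of Theorem~\ref{th:main} in \cite{Pin} begins by replacing the model with a finite linearly independent subfamily; the check that this preserves both sides of the equivalence is left to the reader. For necessity, it then applies the Lagrange multiplier rule at each $\theta$, assembles the multipliers into a matrix, and invokes the independence of eigenvectors with distinct eigenvalues. For sufficiency, it constructs such a matrix and invokes a convex multiplier rule. The proof below has neither the reduction nor the matrix, and it uses neither multiplier rule.

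It is asked in \cite{Pin} whether the method of \cite{Bah}, which goes back to Rao \cite{Rao}, can also yield the theorem. It does yield the necessity part, which is the harder one. For a UMVUE $T$ and $H\in\EE_0$, induction on \eqref{eq:cov} gives $T^kH\in\EE_0$ for all $k$. Interpolation then shows that $H$ times the indicator of any level set of $T$ is in $\EE_0$, which says that $\sum_tV_t$ is direct. The same linear algebra appears in coding theory, where a code is decomposed by the idempotents of its stabilizing algebra; see \cite[Section~2]{Ran} and \cite[Lemmas~2.7 and~2.10]{MZ}. The proof below does not construct these indicators or use any algebra of functions. It applies \eqref{eq:cov} once, to a single $H$.

That $H$ is a shortest linear relation. The device is not new: it is familiar from the proof of Dedekind's lemma on the independence of characters (see \cite{Art}) and from the usual proof of the fact about eigenvectors quoted above. Also, when $\EE_0$ is spanned by one statistic, the observation that a UMVUE is constant on its support is the standard way to treat an example of Lehmann and Scheff\'e; see \cite[Section~2.4]{KM}. What is added here is that the device applies directly in $\EE_0$, where it settles necessity with no further construction.

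\bigskip

The characterization is extended in \cite{Pin} to convex loss functions by means of the following known result \cite{Kle,SS}, proved there with polynomials and conditional expectations. It too can be read off from Theorem~\ref{th:main}. Say that $T$ is best for a loss function $L\colon\Theta\times\R\to\R$ if $\E_\theta L(\theta,T)\le\E_\theta L(\theta,T+H)$ for all $H\in\EE_0$ and $\theta\in\Theta$.

\begin{proposition}\label{prop:loss}
A UMVUE is best for every loss function that is convex in its second argument. Conversely, if $T$ is best for $L(\theta,t)=c(t)$, where $c$ is differentiable and strictly convex, then $T$ is a UMVUE.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Let $T$ be a UMVUE and $H\in\EE_0$. Fix $\theta$, and let $u$ be the right derivative of the convex function $L(\theta,\cdot)$. Then $L(\theta,T+H)\ge L(\theta,T)+(u\circ T)H$, and the last term has mean zero by Corollary~\ref{cor:u} and \eqref{eq:cov}.

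For the converse, differentiating $\E_\theta c(T+sH)$ at its minimum point $s=0$ gives $(c'\circ T)H\in\EE_0$ for all $H\in\EE_0$. So $c'\circ T$ is a UMVUE by \eqref{eq:cov}. Since $c'$ is injective, $T$ is a function of $c'\circ T$, and Corollary~\ref{cor:u} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The difference
\[
\E_\theta(T+sH)^2-\E_\theta T^2=2s\E_\theta TH+s^2\E_\theta H^2
\]
is nonnegative for all real $s$ iff $\E_\theta TH=0$. As $\EE_0$ is a linear space, this proves \eqref{eq:cov}. Note also that $H\in\EE_0$ means precisely that $\sum_xH(x)\ell_x=0$.

\emph{Necessity.} Suppose that $T$ is a UMVUE but $(\ell_x)_{x\in A}$ is linearly dependent. Then some nonzero $H\in\EE_0$ has its support in $A$. Take such an $H$ with the smallest support, and let $t$ be a value of $T$ on that support. The statistic $(T-t)H$ is in $\EE_0$ by \eqref{eq:cov}, and its support is a proper subset of that of $H$. Hence $(T-t)H=0$. So the support of $H$ lies in $A_t$, which contradicts the linear independence of $B_t$.

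\emph{Sufficiency.} Suppose that $(\ell_x)_{x\in A}$ is linearly independent, and let $H\in\EE_0$. The vectors $v_t:=\sum_{x\colon T(x)=t}H(x)\ell_x\in V_t$ add up to zero. Expanding each $v_t$ in the basis $B_t$ shows that they all vanish. Hence $\sum_xT(x)H(x)\ell_x=\sum_t t\,v_t=0$, that is, $TH\in\EE_0$. By \eqref{eq:cov}, $T$ is a UMVUE.
\end{proof}

\end{document}
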